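# Hedging does not make maximum likelihood tomography admissible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood estimation (MLE) of a quantum state is inadmissible because it can report pure states. The standard remedy is to *hedge*, by multiplying the likelihood by $(\det\rho)^\beta$. We ask whether the remedy works, and how much accuracy is at stake. We prove that hedged MLE is inadmissible for every $\beta>0$ and every informationally complete experiment, once the number of samples $N$ is large. We then determine the largest amount by which its mean squared error can be lowered at all states simultaneously. For arbitrary qubit measurements, and for measurements with full-rank effects in any dimension, this margin is $(4\lambda_\beta+o(1))/N^2$. Here $\lambda_\beta$ is the bottom of a weighted Dirichlet spectrum of the state space in logarithmic coordinates, and it is positive exactly when $\beta<1$. So the recommended values of $\beta$ leave a margin of the same order as no hedging at all.

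**Introduction:** An estimator is *inadmissible* if a competitor is at least as accurate for every true state, and more accurate for some. Ferrie and Blume-Kohout [1] showed that this is the fate of maximum likelihood tomography [2]. They traced the problem to pure estimates, and gave examples in which moving those estimates inward helps everywhere.

Hedged maximum likelihood estimation (HMLE) [3] is the systematic way to avoid such estimates. It maximizes the likelihood times $(\det\rho)^\beta$, with recommended values $\beta\approx1/2$ [3] and $\beta\approx0.04$ [4]. Its estimates have full rank, so the theorems of Ref. [1] say nothing about it. For a classical die it is the "add $\beta$" rule, which is admissible. How much of the inadmissibility of quantum MLE does hedging remove?

To make this quantitative, let $R$ denote mean squared error, and define the *margin*

$$\Delta_N(\beta)=\max_{\hat\rho}\ \min_\rho\ \big[R(\rho,\mathrm{HMLE}_\beta)-R(\rho,\hat\rho)\big].$$

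The maximum is over all estimators, and the minimum is over all states, including pure ones. Ordinary MLE is $\beta=0$. Theorem 1 shows that no $\beta$ restores admissibility. Theorem 2 computes $\lim N^2\Delta_N(\beta)$, which vanishes exactly when $\beta\ge1$. To our knowledge, even the order of the margin was unknown for ordinary MLE.

Several ideas come from classical statistics. Admissible estimators in exponential families are generalized Bayes, which forces them to be analytic [5]. Constrained least squares in Gaussian noise is admissible up to a constant factor [6]. Dirichlet eigenvalues give the second-order term of *minimax* risk [7, 8]. Elliptic operators govern admissibility for normal means [9], and second-order admissibility in regular models [10, 11]. That theory suggests both our operator and our threshold. But its expansions fail within $N^{-1/2}$ of the boundary, where positivity changes the risk at order $1/N$, far more than the margin. Most of our work concerns that layer.

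**Background:** An experiment on a system of dimension $d\ge2$ has finitely many settings and $K$ outcomes in total. A setting of fixed weight $w$ is measured on $wN$ copies, with POVM $\{E_k/w\}$, and the weights sum to 1. We write $j\sim k$ if two outcomes share a setting, and $w_k$ for its weight. Throughout, the $E_k$ are nonzero and span the Hermitian matrices.

Put $p_k(X)=\operatorname{Tr}E_kX$. A dataset is a vector of counts $n$, with frequencies $f=n/N$ and log-likelihood $\ell(\rho)=\sum_kn_k\log p_k(\rho)$. The HMLE estimate $\sigma=\sigma(n)$ maximizes $\ell+\beta\log\det$ over states. When $\beta=0$, ties are broken arbitrarily. Risk is the expected value of the loss, either $\operatorname{Tr}(\rho-\hat\rho)^2$ or the relative entropy $\operatorname{Tr}\rho(\log\rho-\log\hat\rho)$.

Let $\mathcal S_+$ be the set of full-rank states and $s(\rho)$ the smallest eigenvalue of $\rho$. Let $V$ be the space of traceless Hermitian matrices, with Hilbert-Schmidt norm $|\cdot|$. If $F_k$ is the traceless part of $E_k$, define

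$$\theta(\rho)=\sum_kF_k\log p_k(\rho),\qquad J(\rho)X=\sum_kF_k\frac{p_k(X)}{p_k(\rho)}.$$

The Fisher information $J$ is the derivative of $\theta$, and $J^{-1}$ is bounded. Since $\theta$ is the gradient of a strictly convex function, it maps $\mathcal S_+$ diffeomorphically onto an open set $\Omega\subset V$. Put $d\mu=(\det\rho)^\beta d\theta=(\det\rho)^\beta\det J\,d\rho$, and

$$\lambda_\beta=\inf_{0\neq u\in C_c^\infty(\Omega)}\frac{\int|\nabla_\theta u|^2d\mu}{\int u^2d\mu}.\tag{1}$$

In particular, $\lambda_0$ is the bottom of the ordinary Dirichlet spectrum of $\Omega$. A bound on $|\theta|$ keeps every $p_k$ away from zero, as one sees by pairing $\theta(\rho)$ with $\mathbb 1/d-\rho$.

A prior $\pi$ gives a marginal probability $m(n)$ and a posterior mean $\bar\rho(n)$. Write $b=N(\bar\rho-\sigma)$. For either loss, $\bar\rho$ is the Bayes estimator, and its average advantage over $\sigma$ is the expected loss between $\bar\rho$ and $\sigma$ [12]. The minimax theorem for continuous concave-convex functions on compact convex sets [13] therefore gives

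$$N^2\Delta_N(\beta)=\min_\pi\mathbb E|b|^2.\tag{2}$$

We also need some concentration. Concavity gives $\ell(\rho)-\ell(\sigma)\le\beta d$ for every state $\rho$ [3]. In terms of classical relative entropy,

$$\mathrm{KL}(f\|p(\sigma))\le\mathrm{KL}(f\|p(\rho))+\beta d/N.\tag{3}$$

Let $\mathcal G$ be the event that the true state satisfies $\mathrm{KL}(f\|p(\rho))\le N^{-4/5}$. The method of types gives $\Pr(\mathcal G^c)\le(N+1)^Ke^{-N^{1/5}}$, so polynomially bounded quantities can be ignored off $\mathcal G$.

Call $n$ *typical* if $|f-p(\sigma)|\le3N^{-2/5}$. Its *neighbors* $n^{k\to j}$ are obtained by moving one count from $k$ to some $j\sim k$. On $\mathcal G$, for large $N$, the dataset and its neighbors are typical and $|\sigma-\rho|=O(N^{-2/5})$. This follows from Pinsker's inequality and Eq. (3), applied to $(1-1/N)\rho+\mathbb 1/(Nd)$.

Finally, put $\|X\|_\rho^2=\langle X,J(\rho)X\rangle$. Let $r(\rho)$ be the distance from $\rho$ to the boundary in this norm, with $r=0$ on the boundary. Then

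$$\|\rho^{-1/2}X\rho^{-1/2}\|_{\rm op}\le\|X\|_\rho/r,\qquad |p_k(X)|\le p_k(\rho)\|X\|_\rho/r.\tag{4}$$

Where all the $p_k$ are bounded below, $r\asymp s$.

For a qubit, call a state a *pole* if some $p_k$ vanishes there. There are finitely many poles. At a pole $|0\rangle$, use coordinates $z=\rho_{11}$ and $\xi=\rho_{10}\in\mathbb R^2$, and put $D=\det\rho=z(1-z)-|\xi|^2$. Let $A$ be the set of outcomes that vanish at the pole, and $n_A$ their total count. Their probabilities are multiples of $z$, with sum $cz$. Near the pole,

$$\|X\|^2\asymp|d\xi|^2+dz^2/z,\qquad r\asymp D/\sqrt z.\tag{5}$$

For the second relation, a step $X$ changes $D$ by $O(\sqrt z\|X\|+\|X\|^2)$, while lowering $z$ by $O(D)$ reaches the boundary.

**Main results:** Both theorems rest on one fact: no posterior mean can imitate HMLE near the boundary. Under magnification, a posterior mean becomes meromorphic and HMLE becomes algebraic. A function with both properties is rational, and we will show that the magnified HMLE is not.

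For $X\in V$, let $n^X$ be $n$ plus a fixed integer vector within $O(1)$ of $\sqrt N\,p(X)$. We choose this vector to vanish wherever $p(X)$ does, and to sum to zero in each setting. Fix a countable set $\mathcal X\ni0$ that is dense in $V$ and in each subspace cut out by some of the equations $p_k(X)=0$. The *defect* of a dataset is

$$q(n)=N|\bar\rho-\sigma|^2+N^2\Pr(\mathcal G^c\mid n).$$

Consider a sequence, with $N\to\infty$, of priors and typical datasets $n$ with $m(n)>0$. Suppose that $\tau=\sigma(n)$ has all $p_k(\tau)>0$ and converges to $\tau_\infty$. Define

$$W=\{X\in V:\ p_k(X)=0\text{ whenever }p_k(\tau_\infty)=0\},$$

$$\zeta(\rho)=\sqrt N\,P_WJ(\tau)(\rho-\tau),\qquad\omega_X=m(n^X)/m(n),$$

where $P_W$ is the orthogonal projection. The maps $P_WJ(\tau)$ are uniformly bounded.

**Lemma 1.** *Suppose that*

*(i) $\langle\nabla\ell(\tau),X\rangle=O(\sqrt N)$ for each $X\in W$;*

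*(ii) $\zeta(\sigma(n^X))\to\delta(X)$ for each $X\in W$, with $\delta$ continuous and semialgebraic;*

*(iii) $\omega_X\,q(n^X)=o(1+\omega_X)$ for each $X\in\mathcal X\cap W$.*

*Then $\delta$ is a rational function on every line in $W$.*

*Proof.* Fix $X\in\mathcal X\cap W$. The measure $\Pi_X(d\rho)=\Pr(n^X|\rho)\pi(d\rho)/m(n)$ has mass $\omega_X$. Let $\mathcal N=\{|\rho-\tau|\le N^{-1/3}\}$. For $\rho\notin\mathcal N$, the pair $(\rho,n^X)$ lies outside $\mathcal G$, so $\Pi_X(\mathcal N^c)=o(1+\omega_X)/N^2$. In particular $\Pi_0(\mathcal N)\to1$. Also,

$$\int[\zeta-\zeta(\sigma(n^X))]\,d\Pi_X=O\big(\omega_X\sqrt{q(n^X)}\big)=o(1+\omega_X).$$

Since $\zeta=O(\sqrt N)$, it follows that

$$\int_{\mathcal N}[\zeta-\delta(X)]\,d\Pi_X=o\big(1+\Pi_X(\mathcal N)\big).\tag{6}$$

Only counts of order $N$ differ between $n$ and $n^X$. Stirling's formula and typicality give

$$\kappa_X:=\log\frac{\Pr(n^X|\tau)}{\Pr(n|\tau)}=\sum_k(n_k^X-n_k)\log\frac{p_k(\tau)}{f_k}+O(1)=-\frac{\langle\nabla\ell(\tau),X\rangle}{\sqrt N}+O(1),$$

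which is bounded by (i). Expanding $\log[p_k(\rho)/p_k(\tau)]$ now gives, uniformly on $\mathcal N$,

$$d\Pi_X=e^{\kappa_X+y+o(1)}d\Pi_0,\qquad y=\langle X,\zeta\rangle.\tag{7}$$

By Eq. (6), there is a constant $C$ with $\int_{\mathcal N}(y-C)d\Pi_X\le1$ for large $N$. The function $(y-C-1)e^y$ is bounded below, so Eq. (7) bounds $\int_{\mathcal N}(y-C-1)d\Pi_X$ from below. Subtracting, $\Pi_X(\mathcal N)=O(1)$.

Thus $\int_{\mathcal N}e^{\langle X,\zeta\rangle}d\Pi_0$ is bounded for a dense set of $X$, and hence for all $X\in W$ by convexity. Along a subsequence, the law of $\zeta$ under $\Pi_0|_{\mathcal N}$ converges, with all its exponential moments, to a probability measure $\Pi$. Equations (6) and (7), and continuity, give

$$\delta(X)=\nabla\log\int e^{\langle X,\zeta\rangle}\Pi(d\zeta)\qquad(X\in W).$$

On a line, each component of $\delta$ therefore extends meromorphically to $\mathbb C$. Being semialgebraic, it satisfies a nontrivial polynomial equation. Its product with the leading coefficient of that equation is entire and of polynomial growth, so the component is rational. ∎

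Let $\mathcal B_L$ be the set of typical datasets such that

- $\sqrt N\,r(\sigma)\le L$;
- $|\langle\nabla\ell(\sigma),X\rangle|\le L\sqrt N\|X\|_\sigma$ for all $X\in V$;
- either all $p_k(\sigma)\ge1/L$, or $d=2$ and $n_A\ge1$ at every pole.

**Lemma 2.** *Fix $\beta\ge0$ and $L$. No sequence as above with $n\in\mathcal B_L$ satisfies (iii).*

*Proof.* Condition (i) holds by definition. Passing to subsequences, we verify (ii) and find a line on which $\delta$ is not rational. We use a standard fact [14, Ch. 7]. Suppose concave functions converge on a dense set to an upper semicontinuous concave function that is finite on an open set and has a unique maximizer. Then their maximizers converge to it.

*Case 1: all $p_k(\tau_\infty)>0$.* We may assume that $\nabla\ell(\tau)/\sqrt N\to x_0$, that the eigenvectors of $\tau$ converge, and that the eigenvalues of $\sqrt N\tau$ converge in $[0,\infty]$. Let $Q$ project onto the limiting eigenvectors with finite eigenvalues, and let $B$ be the matrix of those eigenvalues. Then $Q\ne0,\mathbb 1$.

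Write $\rho=\tau+t/\sqrt N$ and $J=J(\tau_\infty)$. By Taylor expansion and a Schur complement, the objective for $n^X$ converges, up to an additive constant, to

$$\langle x_0+JX,t\rangle-\tfrac12\langle t,Jt\rangle+\beta\log\det(B+QtQ),\qquad B+QtQ\ge0.\tag{8}$$

The determinant is taken on the range of $Q$. The maximizer $t(X)$ is Lipschitz by strong concavity. It is semialgebraic because the optimality conditions are. So (ii) holds with $\delta=Jt$.

Let $X$ be the traceless part of $Q$, so that $QXQ$ is positive definite on the range of $Q$. Rescaling Eq. (8) shows that, as $\alpha\to\pm\infty$, $t(\alpha X)/|\alpha|$ tends to the $J$-projection of $\pm X$ onto the cone $\{QtQ\ge0\}$. This cone contains $X$ but not $-X$. Thus $t(\alpha X)/\alpha$ has different finite limits at $\pm\infty$, and is not rational.

*Case 2: $\tau_\infty$ is a pole and $Nz(\tau)\to\infty$.* Typicality gives

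$$\partial_z\ell(\tau)=n_A/z-N(c+o(1)),\tag{9}$$

and the left side is $O(\sqrt{N/z})$. Hence $n_A/(Nz)\to c$. By Eq. (5), $D/z\to0$, so we may assume that $\xi(\tau)/\sqrt z$ tends to a unit vector $\mathbf e$ and that $\sqrt{N/z}\,D\to B$.

Displace $\xi$ by $x/\sqrt N$ and $z$ by $v\sqrt{z/N}$. The limiting objective has the form (8) in $t=(x,v)$, with $B+QtQ$ replaced by $B+v-2\langle\mathbf e,x\rangle$, and with $J=J_0\oplus c$. Here $J_0>0$ is the Fisher information for $\xi$ at the pole. The space $W$ is the $\xi$-plane, and $\delta$ is an invertible linear function of $x$.

Take $X=-\mathbf e$. It lies in the half-space $v\ge2\langle\mathbf e,x\rangle$, while projecting $-X$ onto that half-space changes its $x$ component. So the argument of Case 1 applies.

*Case 3: $\tau_\infty$ is a pole and $Nz(\tau)$ is bounded.* By Eq. (9), we may take $n_A\ge1$ constant. In the variables $x=\sqrt N\xi$ and $v=Nz$, the limiting objective is

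$$\langle x_0+J_0X,x\rangle-\tfrac12\langle x,J_0x\rangle+n_A\log v-cv+\beta\log(v-|x|^2),\qquad v\ge|x|^2,\tag{10}$$

where $x_0$ is the limit of $\nabla_\xi\ell/\sqrt N$ at the pole. The optimality conditions are

$$\Lambda=c-n_A/v\ge0,\qquad\Lambda(v-|x|^2)=\beta,\qquad(J_0+2\Lambda)x=x_0+J_0X.$$

Again (ii) holds, and $\delta$ is an invertible affine function of $x$.

Let $\mathbf e$ now be a unit eigenvector of $J_0$, with eigenvalue $a$. On the line $x_0+J_0X=\alpha\mathbf e$ we have $x=y(\alpha)\mathbf e$. Suppose that $y$ is rational. If $\beta=0$, then $y=\alpha/a$ for small $\alpha$, and hence for all $\alpha$. This forces $\Lambda=0$ and $y^2\le n_A/c$ everywhere, which is absurd. If $\beta>0$, then $\Lambda=(\alpha/y-a)/2$ is rational and

$$\alpha^2=(a+2\Lambda)^2\Big(\frac{n_A}{c-\Lambda}-\frac\beta\Lambda\Big).$$

The right side has degree 3 as a rational function of $\Lambda$. Degrees multiply under composition, and 3 does not divide 2. ∎

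**Theorem 1.** *Fix any informationally complete experiment and any $\beta>0$. For all sufficiently large $N$, HMLE is inadmissible both for mean squared error and for relative entropy.*

*Remark:* An admissible estimator may be Bayes only for priors that rule out some datasets. We avoid this difficulty with the argument behind Stein's necessary condition [15].

*Proof.* Suppose $\sigma$ is admissible at some $N$. The gain $g(\rho,\hat\rho)=R(\rho,\sigma)-R(\rho,(\sigma+\hat\rho)/2)$ is continuous, and concave in $\hat\rho$. Consider

$$\max_{\hat\rho}\min_\pi\Big[g(\mathbb 1/d,\hat\rho)+\int g\,d\pi\Big],$$

where $\pi$ ranges over positive measures of mass at most $T$. This tends to zero as $T\to\infty$, since otherwise a limit of maximizers would yield an estimator dominating $\sigma$.

Exchange the maximum and minimum. Use as prior the minimizing $\pi$ plus a unit mass at $\mathbb 1/d$, and take $\hat\rho=\bar\rho$. By concavity, the bracket is at least half the total loss between $\bar\rho$ and $\sigma$, in which each dataset has weight at least $\Pr(n|\mathbb 1/d)>0$. So some prior has $m(n)>0$ and $|\bar\rho-\sigma|\le1/N$ on *every* dataset.

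Now suppose this happens for infinitely many $N$. Choose a pure state $\tau_\infty$ with all $p_k(\tau_\infty)>0$, and datasets $n=Np(\tau_\infty)+O(1)$. By Eq. (3), on datasets within $O(\sqrt N)$ of $n$, both $\sigma$ and $\bar\rho$ equal $\tau_\infty+O(N^{-1/2})$. In particular $n\in\mathcal B_L$ for some fixed $L$.

Fix $X$ and $j\sim k$. Put $l=\lfloor\sqrt N\rfloor$, $x_k=p_k(\rho)/p_k(\tau_\infty)$ and $y=l\log(x_k/x_j)$. Moving $l$ counts of $n^X$ from $j$ to $k$ reweights the posterior by $e^y$. At the resulting dataset, $l(x_k-x_j)-Cx_k$ has nonpositive posterior mean, for a large constant $C$. Therefore

$$\mathbb E\big[x_k\{l(1-e^{-y/l})-C\}e^y\mid n^X\big]\le0.$$

The function $\{l(1-e^{-y/l})-C-1\}e^y$ is bounded below, uniformly for large $l$, and $x_k$ is bounded. Hence $\mathbb E[x_ke^y|n^X]=O(1)$.

In each setting, the largest $x_k$ is at least 1 and the smallest is at most 1. Summing over pairs gives $\mathbb E[\exp(l\max_k|\log x_k|)\mid n^X]=O(1)$. Off $\mathcal G$ we have $\max_k|\log x_k|\gtrsim N^{-2/5}$, so $\Pr(\mathcal G^c|n^X)$ decays faster than any power of $N$. Thus $q(n^X)\to0$ for every $X$, contradicting Lemma 2. ∎

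To compute the margin we need two more lemmas. In both, we assume that *either $d=2$ or every $E_k$ has full rank*. The first says that a prior which makes HMLE nearly optimal must avoid the boundary layer.

**Lemma 3.** *If a sequence of priors has $\mathbb E|b|^2=O(1)$, then for each $L$,*

$$\Pr(\mathcal B_L)=O(1/N),\qquad\Pr\big(\sqrt N\,r(\sigma)\le L\big)\to0.$$

*Proof.* Enumerate $\mathcal X=\{X_1,X_2,\dots\}$, and put $q^*(n)=\sum_i2^{-i}m(n^{X_i})q(n^{X_i})$, omitting impossible datasets. Lemma 2 implies that $m\le C_Lq^*$ on $\mathcal B_L$ for large $N$, because a sequence with $q^*/m\to0$ would satisfy (iii). But $\sum_nq^*(n)\le\mathbb Eq=O(1/N)$. This proves the first claim.

By Eq. (3) and $\mathrm{KL}\le\chi^2$, the quantity

$$N\,\mathrm{KL}(f\|p(\sigma))=\sum_k\Big[n_k\log\frac{n_k}{Np_k(\sigma)}-n_k+Np_k(\sigma)\Big]\tag{11}$$

has bounded mean. Its terms are nonnegative. Suppose it is bounded, and $n_A\ge1$ at every pole. Then every $Np_k(\sigma)$ is bounded below, so $\sum_k(n_k-Np_k(\sigma))^2/(Np_k(\sigma))$ is bounded. Cauchy-Schwarz then gives the gradient condition in $\mathcal B_{L'}$, for some $L'$. So the second claim follows from the first, provided that $\Pr(n_A=0)\to0$ at each pole.

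If $n_A=1$ and the sum (11) is bounded, then $Nz(\sigma)$ is bounded and the dataset lies in some $\mathcal B_{L'}$. Hence $\Pr(n_A=1)\to0$. Since

$$\Pr(n_A=1|\rho)\ge cNz(\rho)\Pr(n_A=0|\rho),$$

we get $\mathbb E[Nz(\rho);\,n_A=0]\to0$. Using $|\xi|^2\le z$, Jensen's inequality and the bound on $b$, we also get $\mathbb E[N|\xi(\sigma)|^2;\,n_A=0]\to0$.

If $\Pr(n_A=0)$ did not vanish, there would thus be true states with $Nz\to0$ under which $\sqrt N\xi(\sigma)=o(1)$ with probability bounded below. For such states, Eq. (10) with $n_A=0$ gives $\sqrt N\xi(\sigma)=(J_0+2c)^{-1}x_0+o_P(1)$, where the normalized score $x_0$ is asymptotically Gaussian with covariance $J_0$. This limit has no atom, a contradiction. ∎

The second lemma is an integration by parts on datasets. For a smooth field $Y:\mathcal S_+\to V$, extended by zero to the boundary, put

$$\operatorname{div}_\mu Y=\operatorname{div}Y+\langle Y,\nabla\log\det J\rangle+\beta\operatorname{Tr}\sigma^{-1}Y.$$

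Call $Y$ *tame* if, for each $k$, either $p_k(Y)\equiv0$ or $p_k$ is bounded below on the support of $Y$. Define

$$M(\sigma)=\max_{0\le i\le2}r(\sigma)^{i-1}\sup\|\nabla^iY\|_\sigma,$$

with the supremum over the ball of radius $r(\sigma)/2$ about $\sigma$ in the norm $\|\cdot\|_\sigma$. Tame fields satisfy $|JY|\lesssim rM$.

**Lemma 4.** *Let $Y=Y_N$ be tame uniformly in $N$, vanish where $\sqrt N\,r<L$, and have $M$ bounded by a power of $N$. For any priors,*

$$\big|\mathbb E[\operatorname{div}_\mu Y+\langle JY,b\rangle]\big|\le\eta\,\mathbb E[M(1+r|b|)]+o(1),$$

*where all fields are evaluated at $\sigma$, and $\eta\to0$ as $L,N\to\infty$.*

*Proof.* Put $a_k=p_k(Y)/p_k(\sigma)$. Stationarity of $\sigma$ gives $\sum_kn_ka_k=-\beta\operatorname{Tr}\sigma^{-1}Y$, so

$$-N\langle JY,\rho-\sigma\rangle=\beta\operatorname{Tr}\sigma^{-1}Y+\sum_k(n_k-Np_k(\rho))a_k.$$

For any function $h$, the multinomial law satisfies $\mathbb E[n_kp_j(\rho)h(n^{k\to j})]=\mathbb E[n_jp_k(\rho)h(n)]$. Summing over $j\sim k$ and conditioning on the data gives

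$$-\mathbb E\langle JY,b\rangle=\mathbb E\Big[\beta\operatorname{Tr}\sigma^{-1}Y+\sum_k\sum_{j\sim k}\frac{n_kp_j(\bar\rho)}{w_k}\big(a_k(n)-a_k(n^{k\to j})\big)\Big].\tag{12}$$

We may assume that $n$ and its neighbors are typical. Suppose first that $\sqrt N\,r\ge L/2$. We claim that the Hessian of $(\ell+\beta\log\det)/N$ at $\sigma$ is $-J$, up to a relative error $\eta$. The hedging term is $O(1/(Nr^2))$ relative to $J$, by Eq. (4). Outcomes with $p_k(\sigma)$ bounded below have $f_k/p_k(\sigma)\to1$. Near a pole, the remaining outcomes contribute $-n_A\,dz^2/(Nz^2)$, and stationarity in $z$ gives

$$n_A/(Nz)=c+o(1)+O(1/(Nr^2)),\tag{13}$$

because $D\gtrsim r^2$. This proves the claim.

Put $Z_k=J^{-1}F_k/p_k(\sigma)$, so that $\|Z_k\|\le\min(p_k(\sigma)^{-1/2},1/r)$. The Newton step from $\sigma$ for the dataset $n^{k\to j}$ has length $O(1/(Nr))\ll r$. By Eq. (4), the Hessian has small relative variation over this distance. Concavity then gives

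$$\sigma(n^{k\to j})-\sigma=\frac{Z_j-Z_k}N+O\Big(\eta\,\frac{\|Z_j\|+\|Z_k\|}N\Big).$$

Applied at the neighbors, this also shows that datasets with $\sqrt N\,r<L/2$ contribute nothing to Eq. (12).

Tameness gives $\|\nabla^ia_k\|\lesssim Mr^{1-i}$. Replacing $p_j(\bar\rho)$ by $p_j(\sigma)$ in Eq. (12) therefore costs $O(M|b|/(Nr))=O(\eta Mr|b|)$. Now expand $a_k$ to first order, and use $\sum_{j\sim k}p_j(\sigma)Z_j=0$. Up to $O(\eta M)$, the double sum becomes

$$\sum_k\langle\nabla a_k,J^{-1}F_k\rangle=\operatorname{div}Y-\sum_k\frac{p_k(Y)\langle F_k,J^{-1}F_k\rangle}{p_k(\sigma)^2}=\operatorname{div}Y+\langle Y,\nabla\log\det J\rangle.\qquad∎$$

**Theorem 2.** *Fix an informationally complete experiment and $\beta\ge0$.*

*(a) $\limsup N^2\Delta_N(\beta)\le4\lambda_\beta$. If $\beta\ge1$, then $\lambda_\beta=0$, so $\Delta_N(\beta)=o(N^{-2})$.*

*(b) If $\beta<1$, and either $d=2$ or every $E_k$ has full rank, then*

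$$\lim_{N\to\infty}N^2\Delta_N(\beta)=4\lambda_\beta>0.$$

*Proof of (a).* Use the prior $u^2\mu$, where $u\in C_c^\infty(\Omega)$ is normalized. It suffices to consider datasets that can occur together with $\mathcal G$. For these, $\sigma$ stays in a compact subset of $\mathcal S_+$, and stationarity gives

$$\nabla\ell(\rho)+\beta\nabla\log\det\sigma=NJ(\rho)(\sigma-\rho)+\sum_k(n_k-Np_k(\sigma))F_k\Big[\frac1{p_k(\rho)}-\frac1{p_k(\sigma)}\Big].$$

Multiply by $J(\rho)^{-1}$ and expand about $\sigma$. Since $\nabla_\theta=J^{-1}\nabla$,

$$\nabla_\theta(\ell+\beta\log\det)(\rho)=N(1+H_n)(\sigma-\rho)+O\big(|\sigma-\rho|+N^{3/5}|\sigma-\rho|^2\big).$$

Here the linear map $H_n=O(N^{-2/5})$ depends only on the data. The remainder tends to zero in mean square.

The posterior is proportional to $u^2e^\ell(\det\rho)^\beta d\theta$. Integration by parts shows that the left side has posterior mean $-2\mathbb E[\nabla_\theta u/u\mid n]$. So $(1+H_n)b=2\mathbb E[\nabla_\theta u/u\mid n]+o(1)$ in mean square, and Jensen's inequality gives $\limsup\mathbb E|b|^2\le4\int|\nabla_\theta u|^2d\mu$. Equation (2) proves the bound.

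Now let $\beta\ge1$. Compactly supported Lipschitz functions may be used in Eq. (1). Take the product of two cutoffs. The first falls linearly from 1 to 0 on $T\le|\theta|\le2T$. The second rises linearly in $\log s$ from 0 at $s=a^2$ to 1 at $s=a$.

On $\{|\theta|\le2T\}$ we have $d\mu\le C_T\,s\,d\rho$. Moreover, $s$ has bounded density under $d\rho$, because $\{s\ge a\}$ is the state space scaled by $1-da$. So the second cutoff has energy $O(1/\log(1/a))$. Letting $a\to0$,

$$\lambda_\beta\le\frac{\mu(|\theta|\le2T)}{T^2\,\mu(|\theta|\le T)}.$$

Since $\mu(|\theta|\le T)$ grows at most polynomially, the right side has infimum zero.

*Proof of (b).* Take minimizing priors in Eq. (2). By (a), $\mathbb E|b|^2=O(1)$. Pass to a subsequence on which it tends to its lower limit $\Gamma$. Fix $\gamma\in(\beta,1)$.

*Step 1: a Hardy inequality.* Suppose a tame field $Y$ and a function $U\ge0$ satisfy

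$$-\operatorname{div}_\mu Y\ge U/C_0-C_0,\qquad M+r^2M^2\le C_0(1+U),\qquad M=O(r^{-1-\gamma}).\tag{14}$$

Our fields will be supported either away from the poles or near one pole. In these two cases, put $\tilde r=1/\operatorname{Tr}\sigma^{-1}$ and $\tilde r=D/\sqrt z$ respectively. Then $\tilde r\asymp r$ and $\|\nabla^i\tilde r\|\lesssim r^{1-i}$.

Multiply $Y$ by a smooth function of $\sqrt N\tilde r/L$ that vanishes on $[0,1]$ and equals 1 on $[2,\infty)$, and apply Lemma 4. Typical datasets in the transition shell $\sqrt N\,r\asymp L$ lie in some $\mathcal B_{L'}$, by stationarity and Eqs. (4) and (13). By Lemma 3 and Cauchy-Schwarz, the shell contributes

$$O\big(N^{(1+\gamma)/2}N^{-1}+N^{\gamma/2}N^{-1/2}\big)=o(1).$$

Let $I$ be the expectation of $U$ restricted to datasets beyond the shell. Then

$$I/C_0-C_0\le C\sqrt{C_0(1+I)}+\eta C_0(1+I)+o(1).$$

Fix $L$ so large that eventually $\eta C_0^2<1/2$. This bounds $\limsup I$, independently of the constant in the last condition of Eq. (14).

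*Step 2: two fields.* Let $0\le\chi\le1$ be smooth on the closed state space and vanish near any poles. For $0<\varepsilon\le1$, put $h(x)=x^{-\gamma}(x+\varepsilon)^{\gamma-1}$. Let $Y_0$ be the traceless part of $h(\sigma)$, and take

$$Y=\chi^2Y_0,\qquad U=\chi^2h(s)/s.$$

Let $s_i$ be the eigenvalues of $\sigma$. The divided differences of $h$ are negative, so $\operatorname{div}Y_0\le(1-1/d)\sum_ih'(s_i)$. Also $\operatorname{Tr}\sigma^{-1}Y_0\le(1-1/d)\sum_ih(s_i)/s_i$. Since $-h'(x)\ge\gamma h(x)/x$,

$$-\operatorname{div}_\mu Y\ge(1-1/d)(\gamma-\beta)U-O(\chi h(s)).$$

The last term is $O(\sqrt U)$, because $h(s)\le1/s$. The bounds $x^i|h^{(i)}(x)|\lesssim h(x)$ give $M\lesssim(\chi+s)^2h(s)/s$. So Eq. (14) holds with $C_0$ independent of $\varepsilon$.

At a pole, let $\chi_0(z)$ be a smooth cutoff with small support, equal to 1 near $z=0$. Take the field in the $\xi$-plane given by

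$$Y=-\chi_0^2\,\tilde r^{-\gamma}\xi/\sqrt z,\qquad U=\chi_0^2\,\tilde r^{-1-\gamma}.$$

It is tame, and differentiation gives

$$-\operatorname{div}_\mu Y=\frac{\chi_0^2\,\tilde r^{-\gamma}}{\sqrt z}\Big[2+2(\gamma-\beta)\frac{|\xi|^2}D+O(\sqrt z)\Big]\gtrsim U,$$

since $D+|\xi|^2\asymp z$. Also $M\lesssim(\chi_0+r)^2r^{-1-\gamma}$, so Eq. (14) holds again.

Together, these fields bound the expectation of $r^{-1-\gamma}$ outside a layer $\sqrt N\,r\le L'$. That layer has vanishing probability, by Lemma 3. So a subsequence of the laws of $\sigma$ converges to a probability measure $\nu$ on $\mathcal S_+$. Letting $N\to\infty$ and then $\varepsilon\to0$ for the first field gives

$$\int\chi^2s^{-2}\,d\nu<\infty.\tag{15}$$

*Step 3: the eigenvalue.* For a fixed $Y\in C_c^\infty(\mathcal S_+)$, Lemma 4 applies with $L\to\infty$ and gives

$$\Big|\int\operatorname{div}_\mu Y\,d\nu\Big|^2\le\Gamma\int|JY|^2d\nu.$$

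In the coordinates $\theta$, the field $Y$ has components $JY$. By the Riesz representation theorem, the measure $\nu'=(\det\rho)^{-\beta}\nu$ has distributional gradient $\nabla_\theta\nu'=\Phi\nu'$, with $\int|\Phi|^2d\nu\le\Gamma$.

So $\nu'$ has a density of locally bounded variation, and the same identity puts that density in $W^{1,1}_{\rm loc}$. Its square root $u$ lies in $H^1_{\rm loc}$, with $\nabla_\theta u=\Phi u/2$. Thus

$$\nu=u^2\mu,\qquad4\int|\nabla_\theta u|^2d\mu\le\Gamma.$$

Cut $u$ off linearly on $T\le|\theta|\le2T$ and on $a\le s\le2a$. The gradient of the first cutoff contributes energy at most $T^{-2}$. That of the second contributes $o(1)$ as $a\to0$, by Eq. (15). The result has compact support and can be mollified, so $4\lambda_\beta\le\Gamma$. With (a), this proves the limit.

Finally, if $\Gamma=0$, then $u$ is a nonzero constant. Near a state of rank $d-1$ where $\chi>0$, Eq. (15) would then require $\int_0s^{\beta-2}ds<\infty$. This is false for $\beta<1$. ∎

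*Comment:* The hypothesis of Theorem 2(b) covers ideal Pauli and SIC measurements on a qubit. In higher dimensions, it holds for any experiment with a nonzero amount of depolarizing noise in its detectors. For rank-deficient effects with $d\ge3$, we have proved Theorems 1 and 2(a), but not the matching lower bound.

**Examples:** The simplest boundary layer shows both mechanisms. Observe $x$, normally distributed with mean $t\ge0$ and unit variance, and hedge by $t^\beta$. The estimate is

$$\tfrac12\big(x+\sqrt{x^2+4\beta}\big).$$

At $\beta=0$ it has a kink at the origin. Hedging turns the kink into branch points at $\pm2i\sqrt\beta$, which a posterior mean cannot have either. Far from the boundary the estimate is about $x+\beta/x$, as it would be for the prior $t^\beta dt$. That prior can be cut off near zero at arbitrarily small Dirichlet energy exactly when $\beta\ge1$.

Next, measure each Pauli observable of a qubit $N_1=N/3$ times. For a Bloch vector $\vec x$, the coordinates of $\theta$ in an orthonormal basis are $\sqrt2\,a_i/3$, where $a_i=\operatorname{artanh}x_i$. The Bloch ball becomes

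$$\{\vec a\in\mathbb R^3:\ \tanh^2a_1+\tanh^2a_2+\tanh^2a_3<1\},$$

a body with six infinite horns, one for each Pauli eigenstate. If $\lambda_{\rm P}$ is the bottom of its Dirichlet spectrum, then for ordinary MLE

$$\Delta_N(0)=\frac{2\lambda_{\rm P}+o(1)}{N_1^2}.$$

The body contains a ball of radius $\sqrt3\operatorname{artanh}(1/\sqrt3)$, so $0<\lambda_{\rm P}<7.6$. For a classical coin, the analogous domain is the whole real line, whose spectrum starts at zero. This agrees with the admissibility of classical MLE.

**Discussion:** Pure estimates certify that MLE is inadmissible, but removing them does not cure it. Nor can the margin be collected by changing only those estimates, as in the examples of Ref. [1]. At the maximally mixed state they are exponentially rare, so any such change gains exponentially little there. A uniform gain of order $N^{-2}$ requires moving estimates throughout the interior.

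Our proofs use compactness and duality. They give neither an explicit sample size in Theorem 1 nor a closed form for the estimator that attains the margin. We also leave open the exact order of the margin for $\beta\ge1$, and its analogue for infidelity.

The threshold is not by itself a recommendation to use $\beta\ge1$, since strong hedging costs accuracy on nearly pure states [3]. It says that this cost is a real tradeoff: at order $N^{-2}$, no uniform improvement remains. For $\beta<1$, some accuracy is lost at every state, and Eq. (1) gives the amount.
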